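# Second-order accuracy of the conditional saddlepoint approximation for resampling tests with fitted residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Niu, Ray Choudhury and Katsevich proved that the Lugannani–Rice formula approximates the conditional tail probability of an average of conditionally independent variables with vanishing relative error, provided the cutoff $w_n$ tends to zero. A later revision of their work gives a first-order rate. We prove a second-order, finite-sample bound that allows fixed cutoffs and assumes neither smoothness nor a lattice. Under their tail assumptions, the relative error is $O_{\mathbb P}(n^{-1}+(n^{-1/2}+|w_n|)h_n)$, where $h_n=O_{\mathbb P}(1)$ is an effective lattice span. A converse bound yields a necessary and sufficient condition for beating the first-order rate, and for locally uniform validity at a fixed cutoff. We then bound $h_n$ for the saddlepoint conditional randomization test (spaCRT) with a binary predictor and in-sample regression fits. Its relative error is of order $1/N$, with $N$ the effective sample size, for count regressions with continuous covariates. For continuous responses the same holds for every consistent Lipschitz fit, including the lasso and kernel ridge regression, whatever its rate of convergence.

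**Keywords:** conditional randomization test, large deviations, Lugannani–Rice formula, relative error, second-order accuracy.

## 1 Introduction

### 1.1 Small p-values from discrete resampling laws

A study that tests many hypotheses needs very small p-values, which are expensive to obtain by Monte Carlo. The saddlepoint approximation (SPA) replaces simulation by a one-dimensional root search. For smooth summands, the formula of Lugannani and Rice (1980), abbreviated LR, has relative error of order $1/n$, even at fixed cutoffs.

Resampling laws are usually not smooth. A typical one is the law of a sum of Bernoulli variables weighted by regression residuals. It is discrete, it need not lie on a lattice, and its arithmetic structure depends on the fitting algorithm. We ask when the classical accuracy survives for such laws.

### 1.2 Existing approaches

Second-order guarantees traditionally require smoothness, or a lattice together with a continuity correction (Jensen, 1995). For resampling laws, higher-order results are available in classical permutation and bootstrap problems (Robinson, 1982; Jing, Feuerverger and Robinson, 1994; Robinson and Skovgaard, 1998). They rest on regularity conditions on the data, such as the spacing condition of Albers, Bickel and van Zwet (1976). At fixed cutoffs, sufficient conditions for sharp asymptotics were given by Bahadur and Ranga Rao (1960), by Chaganty and Sethuraman (1993) and, for i.i.d. random weights, by Bovier and Mayer (2015).

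Without such conditions, the known guarantees are weaker. Niu et al. (2025, Theorem 1) obtain relative error $o_{\mathbb P}(1)$ for conditionally independent summands when $w_n\to0$. They list fixed cutoffs as an open direction.

The strongest result we know of in their setting is Theorem 1 of Niu et al. (revised), which builds on Sakhanenko (1991); see also Fan, Grama and Liu (2015). It is a finite-sample bound, of order $n^{-1/2}+|w_n|$ in regular cases. Its authors identify the spacing of fitted residuals as an obstacle to second-order accuracy.

### 1.3 Our contributions

1. **A second-order bound.** Theorem 1 bounds the LR relative error for arbitrary independent summands, with universal constants. It implies both theorems of Niu et al. just mentioned.

2. **A converse and a characterization.** Theorem 2 gives a lower bound. Theorem 3 uses the two bounds to determine exactly when the first-order rate can be beaten, and when the formula is locally uniformly valid at a fixed cutoff.

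3. **Second-order accuracy with in-sample fits.** Theorem 4 controls the spacing of fitted residuals for the spaCRT. It gives a sharp rate for black-box fits, and the rate $1/N$ for low-complexity or Lipschitz fits. The predictor may be increasingly sparse.

**Paper outline.** Section 2 presents the general theory, and Section 3 applies it to the spaCRT. Section 4 discusses limitations. The theorems are proved in the appendix.

## 2 The conditional SPA to second order

We begin with the data held fixed. Let $W_1,\dots,W_n$ be independent and centered, with nondegenerate sum $S$. Suppose $K(u)=\log\mathbb E e^{uS}$ is finite on an open interval $\mathcal I\ni0$. Write $\mathbb E_u$ for expectation under the tilted measure $e^{uS-K(u)}d\mathbb P$.

For a cutoff $x=K'(s)$ with saddlepoint $s\in\mathcal I$, set

$$\sigma=\sqrt{K''(s)},\quad \lambda=s\sigma,\quad r=\operatorname{sgn}(s)\sqrt{2\{sx-K(s)\}},\quad \rho=K'''(s)/\sigma^3 .$$

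The tail probability and its LR approximation are

$$p(x)=\mathbb P[S\ge x],\qquad \hat p(x)=1-\Phi(r)+\phi(r)\Big\{\frac1\lambda-\frac1r\Big\}. \tag{1}$$

At $x=0$ we use the limiting value $\hat p(0)=1/2-\rho/(6\sqrt{2\pi})$.

### 2.1 Accuracy in finite samples

Let $\xi_i(u)=(W_i-\mathbb E_uW_i)/\sqrt{K''(u)}$ and $L_k(u)=\sum_i\mathbb E_u|\xi_i(u)|^k$. Define

$$\varepsilon=\sup_{u\text{ between }0\text{ and }s}\ \sum_{i=1}^n\mathbb E_u\big[|\xi_i(u)|^3\wedge\xi_i(u)^4\big],\qquad b=\sigma L_3(s). \tag{2}$$

The number $\varepsilon$ is at most both $\sup L_3$ and $\sup L_4$, so it is typically of order $1/n$. The length $b$ is the scale of a single summand. Let $f_s(t)=\mathbb E_se^{\mathrm itS}$.

**Definition 1 (Effective span).**

$$h=\inf\Big\{y\in(0,b]:\ |f_s(t)|\le (y/b)^2\ \text{ whenever }\ \frac1{4b}<t\le\frac1{4y}\Big\}. \tag{3}$$

The condition is empty at $y=b$, so $h\le b$ always. If $S$ lies on a lattice of span $d$, then $h\ge\min\{b,d/(8\pi)\}$. For i.i.d. summands with a fixed density, and $s$ fixed, $h$ is exponentially small in $n$.

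**Theorem 1 (Second-order bound).** *There are universal constants $c,C>0$ such that, if $\varepsilon\le c$, then $\hat p(x)>0$ and*

$$\left|\frac{p(x)}{\hat p(x)}-1\right|\le C\Big\{\varepsilon+(1+\lambda^+)\frac h\sigma\Big\},\qquad \lambda^+=\max(\lambda,0). \tag{4}$$

The next result shows that a large value of $|f_s|$ away from the origin always produces an error.

**Theorem 2 (Converse).** *There is a universal constant $c>0$ with the following property. Let $s\ge0$, $m\in(0,1]$ and $R=8/\sqrt m$. Suppose that the smallest interval containing $0$ and $s\pm2R/\sigma$ lies in $\mathcal I$, and that $L_4\le cm^5$ on it. If $|f_s(t)|\ge m$ for some $t\ge1/(4b)$, then*

$$\sup_{|x'-x|\le R\sigma}\left|\frac{p(x')}{\hat p(x')}-1\right|\ \ge\ c\,m^2\,\frac{1+\lambda}{\lambda+\sigma t}. \tag{5}$$

**Remark 1 (Both terms are needed).** By (3), some $t\le1/(2h)$ satisfies the last hypothesis of Theorem 2 with $m=(h/2b)^2$. Under the other hypotheses, the supremum in (5) is therefore at least $c(h/b)^4\min\{1,(1+\lambda)h/\sigma\}$. For a lattice of span $d$ we may take $m=1$, and the lower bound is $c\min\{1,(1+\lambda)d/\sigma\}$.

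For the term $\varepsilon$, take centered standard exponential summands and $x=n^2-n$. Then $\varepsilon\le9/n$ and $h$ is exponentially small, while Stirling's formula gives $p/\hat p=1-1/(12n)+o(1/n)$.

### 2.2 Accuracy for conditional tail probabilities

Now let $W_{1n},\dots,W_{nn}$ be independent and centered given a $\sigma$-algebra $\mathcal F_n$, and let $w_n$ be $\mathcal F_n$-measurable. Apply the preceding definitions to the regular conditional law, with $x=nw_n$. We write $K_n=K/n$, and $\hat s_n,\lambda_n,h_n$ for $s,\lambda,h$. The conditional tail probability of the average at $w$ is $p_n(w)$, and its approximation is $\hat p_n(w)$.

The notation $A_n=\Omega_{\mathbb P}(1)$ means $1/A_n=O_{\mathbb P}(1)$. Our first assumption is that of Niu et al. (2025).

**Assumption 1 (Summands).** *We have $n^{-1}\sum_i\mathbb E[W_{in}^2\mid\mathcal F_n]=\Omega_{\mathbb P}(1)$, and one of the following holds, with $\theta_n$ and $\nu_{in}$ finite and $\mathcal F_n$-measurable.*

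- *(CSE) For a constant $\beta>0$ and $\theta_n=O_{\mathbb P}(1)$, we have $\mathbb P[|W_{in}|\ge t\mid\mathcal F_n]\le\theta_ne^{-\beta t}$ for all $i$ and $t>0$.*
- *(CCS) We have $|W_{in}|\le\nu_{in}$ and $n^{-1}\sum_i\nu_{in}^4=O_{\mathbb P}(1)$. In this case put $\beta=\infty$.*

The second replaces their requirement that $w_n\to0$.

**Assumption 2 (Cutoff).** *For each $\delta>0$ there is $s_*<\beta$ such that, for large $n$, the equation $K_n'(s)=w_n$ has a solution in $[-s_*,s_*]$ with probability at least $1-\delta$.*

**Theorem 3 (Conditional SPA).** *Suppose Assumption 1 holds. Then $w_n=o_{\mathbb P}(1)$ implies Assumption 2. Under Assumptions 1 and 2, the saddlepoint is unique with probability tending to one, $h_n=O_{\mathbb P}(1)$, and*

$$\frac{p_n(w_n)}{\hat p_n(w_n)}=1+O_{\mathbb P}\Big(\frac1n+\Big(\frac1{\sqrt n}+w_n^+\Big)h_n\Big). \tag{6}$$

*If also $w_n\ge0$, the following are equivalent.*

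1. *For every $R>0$, $\ \sup_{|w-w_n|\le R/\sqrt n}|p_n(w)/\hat p_n(w)-1|=o_{\mathbb P}(n^{-1/2}+w_n)$.*
2. *$h_n=o_{\mathbb P}(1)$.*
3. *For all $0<t_0<t_1<\infty$, $\ \sup_{t_0\le t\le t_1}|f_{\hat s_n}(t)|=o_{\mathbb P}(1)$.*

**Remark 2 (Fixed cutoffs).** When $w_n=w>0$ is fixed, statement 1 says that the relative error vanishes uniformly on $n^{-1/2}$-neighborhoods of $w$. Statement 3 is thus necessary and sufficient for extending the theorem of Niu et al. (2025), in this locally uniform form, to fixed cutoffs. If $h_n=O_{\mathbb P}(1/n)$, then (6) gives the classical rate $1/n$.

### 2.3 Connection to existing results

Since $h_n=O_{\mathbb P}(1)$, equation (6) implies the relative-error conclusion of Niu et al. (2025, Theorem 1). Their convention $\hat p_n(0)=1/2$ differs from ours by $O_{\mathbb P}(n^{-1/2})$.

Niu et al. (revised, Theorem 1) assume $|\mathbb EW_i^k|\le\frac12k!\,d_i^{k-2}v_i$ for $k\ge3$, where $v_i=\mathbb EW_i^2$. Put

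$$V=\sum_iv_i,\qquad \bar L=V^{-3/2}\sum_id_iv_i,\qquad z=|x|/\sqrt V .$$

They prove that the relative error is at most $C\bar L(1+z)$ when $\bar L(1+z)\le c$ and $|x|\max_id_i\le cV$. This follows from (4) on using the worst-case bounds $h\le b$ and $\varepsilon\le\sup L_3$; see Appendix E.

Our proof of Theorem 1 follows the classical route of tilting and Edgeworth expansion (Esseen, 1945; Robinson, 1982). The effective span is modeled on the least common denominator of Rudelson and Vershynin (2008). Klartag and Sodin (2012) used that idea to obtain absolute errors of order $1/n$ for weighted sums. The subadditivity argument in Lemma 1 comes from this line of work and from Halász (1977).

Derumigny, Girard and Guyonvarch (2022) bound absolute Edgeworth errors through the characteristic function. Dolgopyat and Hafouta (2020) give criteria resembling statement 3 for local expansions of bounded integer-valued sums. Our results concern the relative error of the LR formula, for real-valued summands and into the large deviation range.

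## 3 Second-order guarantees for the spaCRT

### 3.1 Background: the dCRT and the spaCRT

Let $(X_i,Y_i,Z_i)$, $i\le n$, be i.i.d. from a law that may depend on $n$, with $X_i\in\{0,1\}$. Let $\hat\pi_i$ and $\hat\mu(Z_i)$ estimate $\mathbb E[X_i\mid Z_i]$ and $\mathbb E[Y_i\mid Z_i]$ from the same data, and put $a_i=Y_i-\hat\mu(Z_i)$.

The distilled conditional randomization test (dCRT; Liu et al., 2022) draws independent $\widetilde X_i\sim\mathrm{Ber}(\hat\pi_i)$. Its p-value is $p_{\rm dCRT}=p_n(w_n)$, where $\mathcal F_n$ is generated by the data and

$$W_{in}=a_i(\widetilde X_i-\hat\pi_i),\qquad w_n=\frac1n\sum_ia_i(X_i-\hat\pi_i).$$

The spaCRT of Niu et al. (2025) reports $p_{\rm spaCRT}=\hat p_n(w_n)$. Theorem 4 below also holds for any other data-dependent cutoff.

### 3.2 General theory

**Assumption 3.** *There are constants $q_n\in(0,1]$ with $N=nq_n\to\infty$. The saddlepoint exists with probability tending to one, and each of the following is $O_{\mathbb P}(1)$:*

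$$\max_i\Big|\log\frac{\hat\pi_i(1-\hat\pi_i)}{q_n}\Big|,\qquad|\hat s_n|,\qquad\frac1n\sum_ia_i^4\min\{e^{|\hat s_na_i|},1/q_n\}. \tag{7}$$

**Theorem 4 (Accuracy with fitted residuals).** *Suppose Assumption 3 holds.*

*(a) Let $\mathcal M_n$ be deterministic finite sets of functions with $\log|\mathcal M_n|=o(n)$, such that*

$$\limsup_{n\to\infty}\ \max_{\mu\in\mathcal M_n}\ \sup_{t\ge t_0}\big|\mathbb Ee^{\mathrm it(Y_1-\mu(Z_1))}\big|<1\quad\text{for every }t_0>0. \tag{8}$$

*If $\min_{\mu\in\mathcal M_n}n^{-1}\sum_i|\hat\mu(Z_i)-\mu(Z_i)|=O_{\mathbb P}(\delta_n)$ with $0<\delta_n\to0$, then $\lambda_n=O_{\mathbb P}(\sqrt N)$ and*

$$\frac{p_{\rm dCRT}}{p_{\rm spaCRT}}=1+O_{\mathbb P}\Big(\frac1N+\frac{(1+|\lambda_n|)\,\delta_n}{\sqrt N}\Big). \tag{9}$$

*(b) Suppose $n^{-1}\sum_i|\hat\mu(Z_i)-\mu_n(Z_i)|=o_{\mathbb P}(1)$ for deterministic functions $\mu_n$, and put $e_i=Y_i-\mu_n(Z_i)$. Assume the following.*

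- *There are constants $\alpha\in\mathbb R$ and $\gamma\in(0,1]$ such that, with probability at least $\gamma$, the law of $e_1$ given $(X_1,Z_1)$ dominates $\gamma$ times Lebesgue measure on $[\alpha,\alpha+\gamma]$.*
- *For fixed $(X_i,Z_i)_{i\le n}$, the map $(Y_i)_{i\le n}\mapsto(a_i)_{i\le n}$ is $\Lambda_n$-Lipschitz in the Euclidean norm, for constants $1\le\Lambda_n=o\big(\min\{\sqrt{n/\log n},\,N/\log N\}\big)$.*

*Then*

$$\frac{p_{\rm dCRT}}{p_{\rm spaCRT}}=1+O_{\mathbb P}(1/N). \tag{10}$$

**Remark 3 (On Assumption 3).** Without sparsity we take $q_n=1$. The first condition then keeps the fitted probabilities away from 0 and 1, and the third is (CCS).

The second condition permits fixed alternatives. When $q_n=1$, the quantity $w_n-K_n'(u)$ differs from its limit as $u\to\pm\infty$ by at most $\max_ie^{|\operatorname{logit}\hat\pi_i|}/|u|$. Up to sign, the two limits are the averages of the negative and positive parts of $a_i(2X_i-1)$. Hence $\hat s_n=O_{\mathbb P}(1)$ whenever both averages are $\Omega_{\mathbb P}(1)$.

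### 3.3 Case studies

Assumption 3 is in force throughout.

**Black-box regression.** Let $\mathcal M_n$ consist of the true regression function, and suppose the true errors satisfy Cramér's condition (8). Then (9) multiplies the first-order rate $(1+|\lambda_n|)/\sqrt N$ by the estimation error $\delta_n$, down to the floor $1/N$.

The factor $\delta_n$ cannot be reduced for general fits and cutoffs. Take $\hat\pi_i=1/2$, distinct $Z_i$, standard normal errors $e_i$, and the fit $\hat\mu(Z_i)=Y_i-\delta_n\lfloor e_i/\delta_n\rfloor$. Its error is at most $\delta_n$, and $|f_s(2\pi/\delta_n)|=1$. For $w_n\ge0$, Theorem 2 gives a cutoff within $O_{\mathbb P}(n^{-1/2})$ of $w_n$ at which the relative error is at least of order $(1+\lambda_n)\delta_n/\sqrt n$.

**Count regression.** Let $(Y,Z)$ have a fixed law, with $Y$ integer-valued and $Z\in\mathbb R^d$ bounded with a density. Let $\hat\mu(z)=g(\hat\vartheta_0+z^\top\hat\vartheta)$, where $g$ is smooth and $g'>0$. Suppose the coefficients converge in probability to a constant limit with nonzero slope.

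On a small compact neighborhood of the limit, the law of $Y-g(\vartheta_0+Z^\top\vartheta)$ has a density that varies continuously in $L^1$. The Riemann–Lebesgue lemma is uniform on compact subsets of $L^1$, so (8) holds on that neighborhood. A grid of mesh $1/n$ has polynomial size and gives $\delta_n=1/n$. The relative error is therefore $O_{\mathbb P}(1/N)$, even if the model is misspecified.

**Lasso and kernel ridge regression.** Suppose the fitted vector minimizes $\|Y-v\|^2+\operatorname{pen}(v)$, where the penalty is proper, closed and convex and depends only on the covariates. The residual map is then 1-Lipschitz (Moreau, 1965). Under the noise condition in Theorem 4(b), consistency of the fit gives (10). No convergence rate or sample splitting is needed.

## 4 Discussion

Beyond a term of order $1/n$, the error of the LR formula is controlled by how close the tilted law is to a lattice. A black-box fit can place its residuals on a fine lattice, but a consistent Lipschitz fit of continuous responses cannot.

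Our constants are not explicit. For general summands, the lower bound in Remark 1 loses a factor $(h/b)^4$, and it concerns a window of cutoffs rather than each single cutoff. We do not treat permutation or studentized statistics. Finally, the results compare the SPA with the resampling p-value; the calibration of that p-value is a separate question.

# Appendix

In Appendices A, B and E, all constants are universal, including those implicit in $O(\cdot)$.

## A Proof of Theorem 1

The statement is scale invariant, so take $\sigma=1$ and $s=\lambda$. Put $\ell=\sqrt\varepsilon\le1/10$ and $\psi(y)=|y|^3\wedge y^4$. Splitting at $|\xi_i|=1$ and applying Cauchy–Schwarz gives

$$L_3(u)\le\ell+\ell^2\le2\ell\quad\text{for }u\text{ between }0\text{ and }s. \tag{11}$$

In particular $|\rho|\le2\ell$. Let

$$U=S-x,\qquad f(t)=\mathbb E_se^{\mathrm itU},\qquad f_E(t)=e^{-t^2/2}\{1+\rho(\mathrm it)^3/6\}.$$

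Then $|f|=|f_s|$, and $f_E$ is the Fourier transform of $\phi_E(z)=\phi(z)\{1+\rho(z^3-3z)/6\}$.

### A.1 The tilted characteristic function

**Lemma 1.**

1. *$|f(t)|\le e^{-t^2/3}$ for $|t|\le1/(4b)$.*
2. *$\int_I|f(t)|^{1/4}dt\le C$ for every closed interval $I$ of length $1/(4b)$.*
3. *$|f(t)-f_E(t)|\le C\varepsilon|t|e^{-t^2/4}+|f(t)|\,\mathbb 1\{|t|>1/(4b)\}$ for all $t$.*

*Proof.* Work under the tilted measure, and let $\xi_j'$ be an independent copy of $\xi_j=\xi_j(s)$. Define

$$D(t)=\sum_j\big(1-|\mathbb E_se^{\mathrm it\xi_j}|^2\big)=2\sum_j\mathbb E_s\sin^2\{t(\xi_j-\xi_j')/2\}.$$

Then $|f|\le e^{-D/2}$. The inequality $1-\cos y\ge y^2/2-|y|^3/6$ gives $D(t)\ge t^2-\frac43b|t|^3\ge\frac23t^2$ for $|t|\le1/(4b)$. This proves part 1.

By Minkowski's inequality, the even function $\sqrt D$ is subadditive. If $t_0$ minimizes $D$ on $I$, then for $t\in I$,

$$4D(t)\ge D(t-t_0)\ge\tfrac23(t-t_0)^2.$$

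Integrating $e^{-D/8}$ proves part 2.

For part 3, put $\varepsilon_j=\mathbb E_s\psi(\xi_j)$ and $v_j=\mathbb E_s\xi_j^2$. Splitting at $|\xi_j|=1$ gives $v_j\le2\sqrt{\varepsilon_j}$. The cubic Taylor polynomial of $e^{\mathrm iy}$ has error at most $\psi(y)$, so

$$\mathbb E_se^{\mathrm it\xi_j}=1-v_jt^2/2+(\mathrm it)^3\mathbb E_s\xi_j^3/6+O\{\varepsilon_j(|t|^3+t^4)\}.$$

Suppose $|t|\le\varepsilon^{-1/8}$. Then $|\mathbb E_se^{\mathrm it\xi_j}-1|\le v_jt^2/2\le1/2$, so taking logarithms adds an error $O(\varepsilon_jt^4)$. Summing over $j$,

$$f(t)=e^{-t^2/2}\exp\big[\rho(\mathrm it)^3/6+O\{\varepsilon(|t|^3+t^4)\}\big].$$

The bracket is bounded, and hence $|f-f_E|\le C\varepsilon(|t|^3+t^6)e^{-t^2/2}$.

If $|t|>\varepsilon^{-1/8}$, then $1\le\varepsilon t^8$. Thus $e^{-t^2/3}+|f_E(t)|\le C\varepsilon|t|e^{-t^2/4}$, and part 1 finishes the proof. ∎

### A.2 The tilted tail integral

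For $a\ge0$ let $M(a)=\int_0^\infty e^{-az-z^2/2}dz=\{1-\Phi(a)\}/\phi(a)$, which is of exact order $1/(1+a)$. For $a>0$ let

$$Q(a)=M(a)-1/a=\int_0^\infty e^{-az}(e^{-z^2/2}-1)\,dz.$$

Since $|e^{-z^2/2}-1|\le1\wedge z^2$,

$$|Q^{(k)}(a)|\le Ca^{-1-k}(1+a)^{-2},\qquad k=0,1,2. \tag{12}$$

Integration by parts gives

$$J(a):=\int_0^\infty e^{-az-z^2/2}(z^3-3z)\,dz=a^2-1-a^3M(a)=-a^2Q'(a).$$

In particular $|J(a)|\le C(1+a)^{-2}$ and $J(0)=-1$.

**Lemma 2.** *For every $a\ge0$, both $\mathbb E_s[e^{-aU};U\ge0]$ and $\mathbb E_s[e^{-aU};U>0]$ equal*

$$\frac1{\sqrt{2\pi}}\Big\{M(a)+\frac\rho6J(a)\Big\}+O\Big(\frac\varepsilon{1+a}+h\Big).$$

*Proof.* It suffices to treat $a>0$, since we may then let $a\downarrow0$. Let $y$ satisfy the condition in (3), and put $T=1/(4y)$.

We use Selberg's functions (see Vaaler, 1985). For $v>0$ there are integrable functions $S_v^\pm(z)$, bounded and jointly continuous in $(v,z)$, whose Fourier transforms vanish outside $[-T,T]$, and which satisfy

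$$S_v^-\le\mathbb 1_{(0,v)}\le\mathbb 1_{[0,v]}\le S_v^+,\qquad\|S_v^\pm-\mathbb 1_{[0,v]}\|_1=2\pi/T.$$

Let $g(z)=e^{-az}\mathbb 1\{z\ge0\}$ and $g^\pm=\int_0^\infty ae^{-av}S_v^\pm\,dv$. Both expectations in the lemma lie between $\mathbb E_sg^-(U)$ and $\mathbb E_sg^+(U)$. Moreover $\|g^\pm-g\|_1\le2\pi/T$. The transforms of $g^\pm$ are therefore bounded by $|a+\mathrm it|^{-1}+2\pi/T$, and they vanish outside $[-T,T]$.

Fourier inversion and part 3 of Lemma 1 give

$$\begin{aligned}\Big|\mathbb E_sg^\pm(U)-\int g\phi_E\Big|&\le\frac CT+\int_{-T}^T\Big(\frac1{|a+\mathrm it|}+\frac{2\pi}T\Big)|f-f_E|\,dt\\&\le Cy+\frac{C\varepsilon}{1+a}+C\int_{1/(4b)}^T\frac{|f(t)|}t\,dt.\end{aligned}$$

In the last integral, $|f|\le(y/b)^{3/2}|f|^{1/4}$. Splitting its range at the points $j/(4b)$ and using part 2 of Lemma 1 bounds it by

$$C(y/b)^{3/2}\sum_{1\le j\le b/y}\frac bj\le Cy.$$

The integral $\int g\phi_E$ is the stated main term. Now take the infimum over $y$. ∎

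### A.3 Comparison with the LR formula

**Lemma 3.** *If $\lambda>0$, then $\hat p(x)/\phi(r)=M(\lambda)+\rho J(\lambda)/6+O\{\varepsilon/(1+\lambda)\}$.*

*Proof.* By (1), $\hat p(x)/\phi(r)=M(\lambda)+Q(r)-Q(\lambda)$. By (11), the derivative of $(K'')^{-1/2}$ has modulus at most $\ell$ on $[0,s]$. We therefore have

$$|K''(s-v)^{-1/2}-1|\le\ell v\quad(0\le v\le\lambda),\qquad r^2=2\int_0^\lambda(\lambda-v)K''(s-v)\,dv, \tag{13}$$

where the second identity is Taylor's formula for $K(0)$ about $s$.

*Case 1: $\ell\lambda>1/10$.* Restricting the integral to $v\le1/(20\ell)$ gives $r^2\ge c\lambda/\ell$. Hence

$$r^{-3}+\lambda^{-3}+|\rho|\lambda^{-2}\le C\ell^2/\lambda. \tag{14}$$

By (12), each of $Q(r)$, $Q(\lambda)$ and $\rho J(\lambda)$ is $O(\varepsilon/\lambda)$. Since $\lambda\ge1$, the lemma follows.

*Case 2: $\ell\lambda\le1/10$.* By (13), $K''$ lies in $[0.8,1.25]$ on $[0,s]$. So does $(r/\lambda)^2$, and $r/\lambda=1+O(\ell\lambda)$. We claim that

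$$|K'''(s-v)-\rho|\le C\varepsilon(1+v),\qquad0\le v\le\lambda. \tag{15}$$

Let $\tau(y)=y^3/(1+y^2)$, $\bar W_j=W_j-\mathbb E_uW_j$ and $A(u)=\sum_j\mathbb E_u\tau(\bar W_j)$. On $[0,s]$ we have $\sum_j\mathbb E_u\psi(\bar W_j)\le2\varepsilon$. Since $|y^3-\tau(y)|\le\psi(y)$, it follows that $|K'''(u)-A(u)|\le2\varepsilon$. Next,

$$A'(u)=\sum_j\big\{\mathbb E_u[\bar W_j\tau(\bar W_j)]-\mathbb E_u\bar W_j^2\;\mathbb E_u\tau'(\bar W_j)\big\}.$$

We have $0\le y\tau(y)\le\psi(y)$ and $0\le\tau'(y)\le3y^2/(1+y^2)$. Both $y^2$ and $y^2/(1+y^2)$ increase with $|y|$, so Chebyshev's association inequality gives

$$\mathbb E_u\bar W_j^2\;\mathbb E_u\tau'(\bar W_j)\le3\,\mathbb E_u[\bar W_j\tau(\bar W_j)].$$

Thus $|A'|\le C\varepsilon$, which proves (15).

Integrating (15) gives $K''(s-v)=1-\rho v+O\{\varepsilon v(1+v)\}$. Insert this in (13) and take square roots:

$$r-\lambda=-\rho\lambda^2/6+O\{\varepsilon\lambda^2(1+\lambda)\}.$$

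Taylor's formula, (12) and $|r-\lambda|\le C\ell\lambda^2$ now give

$$Q(r)-Q(\lambda)=-\frac\rho6\lambda^2Q'(\lambda)+O\Big(\frac\varepsilon{1+\lambda}\Big)+O\Big(\frac{\ell^2\lambda}{(1+\lambda)^2}\Big).$$

The first term is $\rho J(\lambda)/6$. ∎

### A.4 Tilting back

Suppose $s\ge0$. Then $p(x)=e^{-r^2/2}\,\mathbb E_s[e^{-\lambda U};U\ge0]$. The conclusion of Lemma 3 also holds at $s=0$, by the definition of $\hat p(0)$. For small $\varepsilon$ it yields

$$\frac{c\,\phi(r)}{1+\lambda}\le\hat p(x)\le\frac{C\phi(r)}{1+\lambda}. \tag{16}$$

Lemmas 2 and 3 give $|p(x)-\hat p(x)|\le C\phi(r)\{\varepsilon/(1+\lambda)+h\}$, and (4) follows.

Suppose $s<0$, and replace $(W_i,x)$ by $(-W_i,-x)$. This preserves $\varepsilon$ and $h$, and turns $\hat p$ into $1-\hat p$. The strict-inequality case of Lemma 2 applies to $\mathbb P[-S>-x]=1-p(x)$. We obtain $|p(x)-\hat p(x)|\le C(\varepsilon+h)$ and $0<1-\hat p(x)\le1/2+C\ell$. This proves (4). ∎

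## B Proof of Theorem 2

The idea is that the density implied by the LR formula is close to a Gaussian after tilting. It therefore cannot reproduce an oscillation of frequency $t$.

**Lemma 4.** *If $s\ne0$ and $L_4\le\kappa\le1/100$ between $0$ and $s$, then $-\hat p'(x)=\sigma^{-1}\phi(r)\{1+O(\kappa)\}$.*

*Proof.* We have $dr/dx=s/r$ and $d\lambda/dx=(1+\lambda\rho/2)/\sigma$. Differentiating (1) gives

$$-\hat p'(x)=\frac{\phi(r)}\sigma\Big\{1+\frac1{\lambda^2}+\frac\rho{2\lambda}-\frac\lambda{r^3}\Big\}.$$

By reflection and scaling, assume $\lambda>0$ and $\sigma=1$. Formula (13) holds with $\ell=\sqrt\kappa$. If $\ell\lambda>1/10$, the last three terms are $O(\kappa)$ by (14).

Otherwise $|K^{(4)}|\le2\kappa(K'')^2\le C\kappa$ on $[0,s]$. Then (13) gives $(r/\lambda)^2=1-\rho\lambda/3+O(\kappa\lambda^2)$. Hence $(\lambda/r)^3=1+\rho\lambda/2+O(\kappa\lambda^2)$, and the three terms cancel up to $O(\kappa)$. ∎

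The last expansion also shows that $\hat p$ is continuous at zero.

Now take $\sigma=1$. Let $\ell^2$ be the supremum of $L_4$ on the interval in the theorem. By choosing $c$ small, we can make $\ell R^3/m$ smaller than any given universal constant.

As in (13), $K''=1+O(\ell R)$ on $[s-2R,s+2R]$. So each cutoff $x+z$ with $|z|\le R$ has a saddlepoint $s_z$ in that interval. Write $r_z$ and $\lambda_z$ for the corresponding quantities. The function $z\mapsto r_z^2/2$ has first derivative $s_z$ and second derivative $1/K''(s_z)$. Therefore

$$r_z^2/2=r^2/2+\lambda z+z^2/2+O(\ell R^3).$$

Put $\omega(z)=e^{r^2/2+\lambda z}=e^{s(x+z)-K(s)}$. For almost every $z\in[-R,R]$,

$$-\omega(z)\hat p'(x+z)=\phi(z)\{1+O(\ell R^3)\},\qquad 0<\omega(z)\hat p(x+z)\le\frac{CR}{1+\lambda}. \tag{17}$$

The first statement follows from Lemma 4. For the second, if $s_z\ge0$, use (16) and $1+\lambda\le CR(1+\lambda_z)$. If $s_z<0$, then $\lambda\le2R$, $\omega(z)\le1$ and $0<\hat p(x+z)<1$.

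Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-R/2,R/2]$, supported in $[-R,R]$, with $|\chi'|\le1$. Set $\zeta(z)=\chi(z)e^{\mathrm itz}$. Chebyshev's inequality gives

$$|\mathbb E_s\zeta(U)|\ge m-4/R^2=15m/16.$$

Since $b\le\ell$, we have $t\ge1/(4\ell)\ge1$. Then (17) gives

$$\Big|\int\zeta(z)\omega(z)\hat p'(x+z)\,dz\Big|\le e^{-t^2/2}+4/R^2+C\ell R^3\le m/4.$$

The tilted law of $U$ is $-\omega(z)\,dp(x+z)$. Let $\mathcal E$ be the supremum in (5). Subtracting the two integrals and integrating by parts,

$$\frac m2\le\Big|\int(\zeta\omega)'(z)\,\{p-\hat p\}(x+z)\,dz\Big|\le2R(1+\lambda+t)\,\frac{CR}{1+\lambda}\,\mathcal E.$$

As $R^2=64/m$, this is (5). ∎

## C Proof of Theorem 3

Expectations in this appendix are conditional on $\mathcal F_n$.

**Lemma 5.** *Under Assumption 1, for each $0<s^*<\beta$,*

$$\sup_{|u|\le s^*}\frac1n\sum_i\mathbb E_uW_{in}^4=O_{\mathbb P}(1),\qquad\inf_{|u|\le s^*}K_n''(u)=\Omega_{\mathbb P}(1).$$

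*Proof.* Let $v_i(u)$ be the tilted variance of $W_{in}$, and let $m_i(u)=\mathbb Ee^{uW_{in}}\ge1$.

Under (CSE), integrating the tail bound shows that $m_i(u)$, $v_i(u)$ and $\mathbb E_uW_{in}^4$ are at most $C(1+\theta_n)$, with $C$ depending on $s^*$ and $\beta$. If $W,W'$ are independent copies of $W_{in}$, then

$$2v_i(u)m_i(u)^2=\mathbb E[(W-W')^2e^{u(W+W')}].$$

Cauchy–Schwarz gives $v_i(0)^2\le v_i(u)v_i(-u)m_i(u)^2m_i(-u)^2$. Averaging over $i$ yields $K_n''(u)\ge K_n''(0)^2/\{C(1+\theta_n)^5\}$.

Under (CCS), $\mathbb E_uW_{in}^4\le\nu_{in}^4$. The tilting density is at least $e^{-2s^*\nu_{in}}$, so $v_i(u)\ge e^{-2s^*\nu_{in}}v_i(0)$. Discarding the indices with $\nu_{in}>B$ gives

$$K_n''(u)\ge e^{-2s^*B}\Big\{K_n''(0)-\frac1{nB^2}\sum_i\nu_{in}^4\Big\}.$$

Take $B$ large. ∎

Since $K_n'(0)=0$, Lemma 5 shows that $w_n=o_{\mathbb P}(1)$ implies Assumption 2. Uniqueness follows from strict convexity.

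Fix $\delta>0$, take $s_*$ from Assumption 2, and choose $s^*\in(s_*,\beta)$. For large $n$, there is an event of probability at least $1-2\delta$ on which $|\hat s_n|\le s_*$ and the bounds of Lemma 5 hold with fixed constants. As $\delta$ is arbitrary, we may work on this event.

Uniformly over saddlepoints $u\in[-s^*,s^*]$, with $w=K_n'(u)$, we then have

$$\sigma^2\asymp n,\quad L_4=O(1/n),\quad b\asymp1,\quad (1+\lambda^+)/\sigma\asymp n^{-1/2}+w^+. \tag{18}$$

The lower bound on $b$ is Lyapunov's inequality $b\ge\sigma/\sqrt n$. Theorem 1 now gives (6), and $h_n\le b=O(1)$.

*Statements 2 and 3 are equivalent.* This follows from (3) and $b\asymp1$. Frequencies in $[t_0,1/(4b)]$ cause no difficulty, because Lemma 1 gives $|f_{\hat s_n}(t)|\le e^{-\sigma^2t_0^2/3}$ there.

*Statement 1 implies statement 3.* Fix $m\in(0,1]$, and suppose $|f_{\hat s_n}(t)|\ge m$ for some $t\in[t_0,t_1]$. For large $n$, the bound just quoted forces $t>1/(4b)$, and Theorem 2 applies. We have $\lambda_n+\sigma t\le\sigma(s_*+t_1)$. So the supremum in statement 1 is at least $c'(n^{-1/2}+w_n)$, for some $R$ and $c'>0$ not depending on $n$. By statement 1, this has probability tending to zero.

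*Statement 3 implies statement 1.* For large $n$, the cutoffs in the window have saddlepoints $\hat s_n+v/\sigma$ with $|v|\le R'$, where $R'$ is a constant. For $t\in[t_0,t_1]$ define

$$\Psi_t(z)=\mathbb E_{\hat s_n}\exp\{(\mathrm it+z/\sigma)(S-nw_n)\},\qquad z\in\mathbb C,\ |z|<2R'.$$

By (18), these analytic functions are bounded by a constant. For real $v$,

$$|\Psi_t(\mathrm iv)|=|f_{\hat s_n}(t+v/\sigma)|,\qquad|\Psi_t(v)|\ge|f_{\hat s_n+v/\sigma}(t)|,$$

where the inequality follows from Jensen's inequality.

By Montel's theorem and the identity theorem, a bounded sequence of analytic functions on a disc that tends to zero on a diameter tends to zero on compact subsets. Thus uniform smallness on the imaginary diameter forces uniform smallness on $|z|\le R'$. Statement 3 therefore holds uniformly over the saddlepoints of the window.

The effective spans in the window are consequently $o_{\mathbb P}(1)$, uniformly. Theorem 1 and (18) give statement 1. ∎

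## D Proof of Theorem 4

We work on an event, of probability arbitrarily close to one, on which the quantities assumed to be $O_{\mathbb P}(1)$ are at most a constant $A$. Constants may depend on $A$ and on those in the hypotheses. Define

$$\Delta_B(t)=\sum_{i:\,|a_i|\le B}(1-\cos ta_i).$$

This function increases with $B$ and is $nB$-Lipschitz in $t$.

### D.1 Reduction to a bound on $\Delta_B$

Tilting by $u$ adds $ua_i$ to the logit of $\widetilde X_i$. The logarithm of a Bernoulli variance is a 1-Lipschitz function of the logit. So the tilted variance $v_i(u)$ of $\widetilde X_i$ satisfies

$$cq_ne^{-|ua_i|}\le v_i(u)\le Cq_n\min\{e^{|ua_i|},1/q_n\}.$$

A Bernoulli fourth central moment is at most the variance. For $u$ between $0$ and $\hat s_n$, (7) therefore gives

$$\sum_i\mathbb E_u(W_{in}-\mathbb E_uW_{in})^4\le CN,\qquad c_Bq_n\Delta_B(1)\le K''(u)\le CN. \tag{19}$$

For the last bound, treat $|a_i|\le1$ and $|a_i|>1$ separately. In addition,

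$$|f_{\hat s_n}(t)|^2=\prod_i\{1-2v_i(\hat s_n)(1-\cos ta_i)\}\le\exp\{-c_Bq_n\Delta_B(t)\}. \tag{20}$$

### D.2 Proof of part (a)

We claim that for each $t_0>0$ there are $B,c_1,c_2>0$ such that, outside an event of vanishing probability,

$$\Delta_B(t)\ge c_1n\quad\text{for }t_0\le t\le\min\{n,c_2/\delta_n\}. \tag{21}$$

By (8), choose $c_1$ so that $\mathbb E[1-\cos t\{Y_1-\mu(Z_1)\}]\ge5c_1$ for large $n$, all $\mu\in\mathcal M_n$ and all $t\ge t_0$. Take a grid of mesh $1/n$ in $[t_0,n]$. Hoeffding's inequality and a union bound show that

$$\sum_i[1-\cos t\{Y_i-\mu(Z_i)\}]\ge4c_1n$$

for all grid points and all $\mu\in\mathcal M_n$, except with probability at most $(n^2+1)|\mathcal M_n|e^{-cn}\to0$.

Choose the $\mu$ closest to $\hat\mu$. Replacing $Y_i-\mu(Z_i)$ by $a_i$ changes the sum by at most $tAn\delta_n$. Removing the indices with $|a_i|>B$ costs at most $2An/B^4$. Moving off the grid costs at most $B$. Each loss is at most $c_1n$ if $c_2=c_1/A$, $B$ is large, and $n$ is large. This proves (21).

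With $t_0=1$, (19) and (21) give $K''(u)\asymp N$. Hence $\varepsilon\le C/N$ and $|\lambda_n|\le C\sqrt N$. By Cauchy–Schwarz, $b\le b_*$ for a constant $b_*$.

Now apply (21) with $t_0=1/(4b_*)$. By (20), $|f_{\hat s_n}|\le e^{-cN}\le(Nb_*)^{-2}$ on that range for large $n$. Definition 1 yields

$$h_n\le\max\{1/N,\ \delta_n/(4c_2)\}.$$

Theorem 1 gives (9). ∎

### D.3 A concentration inequality for Stein's identity

Stein's (1981) identity says that the difference in the next lemma has mean zero, and Bellec and Zhang (2021) computed its variance. We need an exponential bound. It follows from the Gaussian change of variables formula, the finite-dimensional case of Ramer (1974).

**Lemma 6.** *Let $V\sim\mathcal N(0,I_k)$. Let $G:\mathbb R^k\to\mathbb R^k$ be $\Lambda$-Lipschitz, with $\|G\|^2\le\Lambda^2k$ everywhere. For $0<\eta\le\Lambda$,*

$$\mathbb P\big[\langle V,G(V)\rangle-\operatorname{div}G(V)\ge\eta k\big]\le e^{-\eta^2k/(6\Lambda^2)}.$$

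*Proof.* For $0<\tau\le1/(2\Lambda)$, the map $v\mapsto v-\tau G(v)$ is a bi-Lipschitz bijection of $\mathbb R^k$. Changing variables gives

$$\mathbb E\big[\det(I-\tau\nabla G)\exp\{\tau\langle V,G\rangle-\tau^2\|G\|^2/2\}\big]=1.$$

Almost everywhere,

$$\log\det(I-\tau\nabla G)=-\sum_{j\ge1}\frac{\tau^j}j\operatorname{tr}\{(\nabla G)^j\}\ge-\tau\operatorname{div}G-k\tau^2\Lambda^2.$$

Thus $\mathbb E\exp\{\tau(\langle V,G\rangle-\operatorname{div}G)\}\le\exp(\frac32k\tau^2\Lambda^2)$. Apply Markov's inequality with $\tau=\eta/(3\Lambda^2)$. ∎

### D.4 Proof of part (b)

The law of $e_1$ has a uniform component of mass at least $\gamma^3$ on $[\alpha,\alpha+\gamma]$. So (8) holds with $\mathcal M_n=\{\mu_n\}$, and Section D.2 applies for some $\delta_n\to0$. It supplies the bounds on $\varepsilon$, $b$, $\sigma$ and $\lambda_n$. It also gives (21) up to the fixed frequency $t_1=100/\gamma$. It remains to treat $t\in[t_1,n]$.

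Generate each $e_i$ from the mixture representation of its conditional law, and let $H$ be the set of indices drawn from the uniform component. Then $k=|H|\ge\gamma^3n/2$ with probability tending to one.

Condition on $H$, on all $(X_i,Z_i)$, and on $(e_i)_{i\notin H}$. For $i\in H$ we may write $e_i=\alpha+\gamma\Phi(V_i)$, where $V\sim\mathcal N(0,I_k)$. The map $V\mapsto(a_i)_{i\in H}$ is $\Lambda_n$-Lipschitz.

Take $B\ge|\alpha|+\gamma$, and let $\bar a$ be the projection of $a$ onto $[-B,B]$. Define

$$\Gamma_t(a)=\int_0^a(1-\cos ty)\,\mathbb 1\{|y|\le B\}\,dy=\bar a-\frac{\sin t\bar a}t,\qquad G_t(V)=\big(\Gamma_t(a_i)\big)_{i\in H}.$$

The map $G_t$ is $2\Lambda_n$-Lipschitz, and its coordinates are bounded by $2B$. The integrand defining $\Gamma_t$ is nonnegative and upper semicontinuous, so it bounds the local Lipschitz constant of $\Gamma_t$. Wherever $G_t$ is differentiable, we therefore have

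$$\operatorname{div}G_t\le\Lambda_n\Delta_B(t). \tag{22}$$

Next we bound $\langle V,G_t\rangle$ from below. For $i\in H$ we have $|\bar a_i-e_i|^2\le2B|a_i-e_i|$. Consistency of the fit gives, uniformly in $t\ge t_1$,

$$\|G_t-(e_i)_{i\in H}\|\le\sqrt k\,\{\gamma/100+o_{\mathbb P}(1)\}.$$

By the law of large numbers, $\|V\|^2/k\to1$ and $k^{-1}\sum_{i\in H}V_ie_i\to\gamma/(2\sqrt\pi)$ in probability. Note that $1/(2\sqrt\pi)-1/100>1/4$. By Cauchy–Schwarz, with probability tending to one,

$$\langle V,G_t\rangle\ge\gamma k/4\quad\text{for all }t\ge t_1. \tag{23}$$

Apply Lemma 6 with $\Lambda=2(\Lambda_n+B)$ and $\eta=\gamma/8$ at each point of a grid of mesh $1/n$ in $[t_1,n]$. The total failure probability is at most $(n^2+1)\exp(-cn/\Lambda_n^2)\to0$. Combining the result with (22) and (23), and then moving off the grid, gives for large $n$

$$\Delta_B(t)\ge\frac{\gamma k}{8\Lambda_n}-B\ge\frac{cn}{\Lambda_n},\qquad t_1\le t\le n.$$

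By (20), $|f_{\hat s_n}(t)|\le\exp(-cN/\Lambda_n)\le(Nb_*)^{-2}$ on $[1/(4b_*),n]$ for large $n$. Hence $h_n\le1/N$. Since $(1+|\lambda_n|)/\sigma$ is bounded, Theorem 1 gives (10). ∎

## E Recovering the first-order bound

Use the notation of Section 2.3, and let $d=\max_id_i$. For $|u|\le1/(4d)$, expanding the hyperbolic cosine and applying the moment condition gives $\mathbb E[W_i^4\cosh(2uW_i)]\le Cd_i^2v_i$. Since $\mathbb Ee^{uW_i}\ge1$, Cauchy–Schwarz yields

$$\mathbb E_u|W_i-\mathbb E_uW_i|^3\le8\,\mathbb E\big[|W_i|^3e^{|uW_i|}\big]\le8\big\{2v_i\,\mathbb E[W_i^4\cosh(2uW_i)]\big\}^{1/2}\le Cd_iv_i.$$

Thus $|K'''|\le CdV$, and $V/2\le K''(u)\le2V$ for $|u|\le c/d$.

If $|x|d/V$ is small enough, the saddlepoint lies in this interval and $|s|\le2|x|/V$. Hence $|\lambda|\le Cz$, and both $\varepsilon$ and $h/\sigma$ are at most $\sup L_3\le C\bar L$. For small $\bar L$, Theorem 1 gives the bound $C\bar L(1+z)$. ∎
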